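\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\title[Exponents and remainder in the Prelov inequality]{The exact range of exponents and a sharp remainder in the Prelov inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $h$ be the binary entropy function and let $s>0$ be real. We show that Prelov's inequality $p^s(1+q^s-p^s)h(q^s)>q^s(1+p^s-q^s)h(p^s)$ holds for all $q=1-p\in(0,1/2)$ if and only if $s<1$ or $s\geq2$, and is reversed for all such $q$ if and only if $1<s\leq1.8929\ldots$. For $s\geq2$ we strengthen it by a remainder whose leading coefficient is best possible. We also give a two-variable version with optimal constants, and close a gap in the earlier proof for integers $s\geq3$.
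\end{abstract}

\maketitle

\section{Introduction}

Let $h(x)=-x\log x-(1-x)\log(1-x)$ be the binary entropy function, with natural logarithms, and put
$$D(x,y)=x(1+y-x)h(y)-y(1+x-y)h(x),\quad 0<y<x<1.$$
Throughout, $0<q<1/2$ and $p=1-q$. The inequality
\begin{equation}\label{eqn:P}
D(p^s,q^s)>0
\end{equation}
comes from the problem of bounding mutual information by variational distance, studied by Pinsker \cite{Pin05} and Prelov \cite{Pre09,Pre10}. For integers $s\geq2$, Prelov \cite{Pre10} proved \eqref{eqn:P} when $q$ is near $0$, when $q$ is near $1/2$, and when $s$ is large. He conjectured the following statement, which is the main theorem of \cite{HX23}.

\begin{thm}[Huang and Xue, 2023]\label{thm:HX}
Inequality \eqref{eqn:P} holds for every $q\in(0,1/2)$ and every integer $s\geq2$.
\end{thm}

The argument given in \cite{HX23} for $s\geq3$ contains an error; see Remark \ref{rem:gap}. Our first result supplies a proof, allows real exponents, and estimates $D(p^s,q^s)$ from both sides.

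\begin{thm}\label{thm:rem}
Let $c_0=8\log(256/243)=0.4169\ldots$. For every real $s\geq2$ and every $q\in(0,1/2)$,
\begin{equation}\label{eqn:rem}
(s-2)(1-p^s-q^s)\log\frac pq+c_0\,pq(p-q)<\frac{D(p^s,q^s)}{p^sq^s}<s(1-p^s-q^s)\log\frac pq.
\end{equation}
For no $s\geq2$ can the coefficient $s-2$ be increased, even if the term with $c_0$ is dropped. For $s=2$ the constant $c_0$ is best possible.
\end{thm}

Next we find the sign of $D$ on its whole domain. Let $\rho_*=1.7139\ldots$ be the unique positive root of
\begin{equation}\label{eqn:rho*}
(\rho+2)\log\frac{\rho+2}{\rho+1}=\frac2\rho\log(1+\rho).
\end{equation}

\begin{thm}\label{thm:two}
Let $0<y<x<1$. Then $D(x,y)=0$ if $x+y=1$, and $D(x,y)>0$ if $x+y>1$. There is a smooth increasing bijection $R:(0,1/4)\to(\sqrt e,\rho_*)$ such that, whenever $x+y<1$, $D(x,y)$ has the sign of
$$\frac{1-x-y}{\sqrt{xy}}-R\left(\frac{\sqrt{xy}}{(\sqrt x+\sqrt y)^2}\right).$$
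In particular, $D(x,y)>0$ if $1-x-y\geq\rho_*\sqrt{xy}$, and $D(x,y)<0$ if $0<1-x-y\leq\sqrt e\sqrt{xy}$. Both constants $\rho_*$ and $\sqrt e$ are best possible.
\end{thm}

This leads to a description of \eqref{eqn:P} for every positive exponent.

\begin{thm}\label{thm:exp}
Let $s_*=\log_2(2+\rho_*)=1.8929\ldots$. There is a continuous decreasing bijection $\sigma:(0,1/2)\to(s_*,2)$ such that, for all real $s>0$ and all $q\in(0,1/2)$,
$$\operatorname{sgn}D(p^s,q^s)=\operatorname{sgn}\big((s-1)(s-\sigma(q))\big).$$
Thus \eqref{eqn:P} holds for all $q$ if and only if $0<s<1$ or $s\geq2$, and the strict reverse inequality holds for all $q$ if and only if $1<s\leq s_*$. For $s_*<s<2$ the sign changes exactly once, from negative to positive, as $q$ increases.
\end{thm}

From \cite{HX23} we borrow the identity for $s=2$, and the idea of treating $x=p^s$ and $y=q^s$ as free variables and moving them in the direction $(1,1)$. Real exponents have been studied for a different inequality, that of Boppana \cite{Bop23}, by Wakhare \cite{Wak25} and Ho \cite{Ho26}. Further inequalities for $h$ appear in the note \cite{Pre24}, of which only the abstract was available to us.

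\section{Proof of Theorem \ref{thm:rem} in quadratic case}

We first fix notation for the whole paper. Put $t=p-q$ and $\Lambda=\log(p/q)$, so that $t=\tanh(\Lambda/2)$, and
$$\ell(x)=\frac{-\log(1-x)}{x}=\sum_{j\geq0}\frac{x^j}{j+1},\qquad
\chi(x)=\frac{\ell(x)-1}{x}=\sum_{j\geq0}\frac{x^j}{j+2}.$$
For $0<y<x$ with $z:=1-x-y>0$, let
\begin{gather*}
L=\log\frac{1-y}{1-x},\qquad \Delta=\int_y^x\chi(a)\,da=L-\ell(x)+\ell(y),\\
J=\frac{h(x)-h(y)}{z}=\frac1z\int_0^z\log\frac{x+a}{y+a}\,da.
\end{gather*}
We have $h(y)/y-h(x)/x=\log(x/y)+\Delta$. Writing $1+y-x=2y+z$ and $1+x-y=2x+z$, we obtain
\begin{equation}\label{eqn:W}
D(x,y)=xyz\,W,\qquad W:=\log\frac xy+\Delta-2J.
\end{equation}
The integrand of $J$ is decreasing and equals $L$ at $a=z$, so $0<\Delta<L<J$. Hence $W<\log(x/y)$, which is the upper bound in \eqref{eqn:rem} for every $s\geq2$.

Now let $s=2$. Expanding $h(p^2)$ and $h(q^2)$ as in \cite[Section 2]{HX23} gives
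$$D(p^2,q^2)=2pq\big(ph(q^2)-qh(p^2)\big)=2p^3q^3\big(\lambda(p)-\lambda(q)\big),$$
where
$$\lambda(x)=\frac{(1-x)\log(1-x)+(1+x)\log(1+x)}{x^2}=\sum_{j\geq1}\frac{x^{2j-2}}{j(2j-1)}.$$
The series shows that $\lambda'$ is strictly convex on $(0,1)$. Therefore
$$\frac{\lambda(p)-\lambda(q)}{p-q}>\lambda'(1/2)=32\log2-20\log3=\frac{c_0}2,$$
and the left side tends to $c_0/2$ as $q\to1/2$. This proves the lower bound for $s=2$ and the optimality of $c_0$.

\section{Proof of Theorem \ref{thm:rem} in general case}

Fix $q$, let $x=p^s$ and $y=q^s$, and define
$$H(s)=\frac{D(x,y)}{xy}-(s-2)z\Lambda=z(2\Lambda+\Delta)-2h(x)+2h(y).$$
We have just seen that $H(2)>c_0\,pqt$, so it suffices to show that $H'(s)>0$ for $s\geq2$. With $A=x\log(1/p)$ and $B=y\log(1/q)$, we have $\partial_sx=-A$, $\partial_sy=-B$ and $\partial_sz=A+B$. Hence $H'=AU-BV$, where
$$U=2h'(x)+2\Lambda+\Delta-z\chi(x),\qquad V=2h'(y)-2\Lambda-\Delta-z\chi(y).$$
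Let $\Delta_2$ be the value of $\Delta$ at $s=2$. Since $\chi$ is convex and increasing, $p^2-q^2=t$, and $p^2+q^2>1/2$,
\begin{equation}\label{eqn:Delta2}
\Delta_2\geq\chi(1/4)\,t=\big(16\log(4/3)-4\big)t>0.6029\,t.
\end{equation}

\textbf{Step 1: the ratio $A/B$.} Topsøe's bound \cite{Top01} states that $h(p)\leq\log p\log q/\log2$. (As in \cite[Lemma 4]{Ho26}, this follows from $h(p)/(\log p\log q)=\int_0^1(p^\theta+q^\theta)\,d\theta$ and concavity.) Thus
$$\frac{d}{d\Lambda}\log\frac{\log(1/q)}{\log(1/p)}=\frac{h(p)}{\log p\log q}<1.45,$$
and integration from $\Lambda=0$ gives
\begin{equation}\label{eqn:AB}
A/B\geq e^{m\Lambda},\qquad m:=s-1.45\geq0.55.
\end{equation}
In particular $A>B$, so $p^s-q^s$ decreases for $s\geq2$. It follows that $x^j-y^j\leq p^{2j}-q^{2j}$ for all $j\geq1$.

\textbf{Step 2: the difference $V-U$.} Since $h'(y)-h'(x)=s\Lambda+L$,
$$V-U=2(s-2)\Lambda+2\big(\ell(x)-\ell(y)\big)+z\big(\chi(x)-\chi(y)\big).$$
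By Step 1 and \eqref{eqn:Delta2},
$$\ell(x)-\ell(y)\leq\ell(p^2)-\ell(q^2)=\Lambda-\log\frac{3+t}{3-t}-\Delta_2\leq\Lambda-\frac23t-\frac35t.$$
Since $z\leq(1-x)(1-y)$ and $x-y\leq t$,
$$z\big(\chi(x)-\chi(y)\big)=(x-y)\int_0^1\frac{z\theta^2\,d\theta}{(1-\theta x)(1-\theta y)}\leq\frac t3.$$
Also $t\geq\Lambda/2-\Lambda^2/10$, because $d^2t/d\Lambda^2=-t(1-t^2)/2>-1/5$. Altogether,
\begin{equation}\label{eqn:VU}
V-U\leq2(s-2)\Lambda+2\Lambda-2.2\,t\leq\big(2(s-2)+0.9\big)\Lambda+0.22\,\Lambda^2.
\end{equation}

\textbf{Step 3: a lower bound for $U$.} At $s=2$ we have
$$U=2\log(1+1/p)+\Delta_2-2pq\chi(p^2).$$
The first term is a convex function of $t=2p-1$. Its tangent at $p=15/17$ gives
$$2\log(1+1/p)\geq2\log\frac{32}{15}+\frac{221}{480}-\frac{289}{480}\,t>1.975-0.6029\,t.$$
The series for $\chi$ gives $(1-x)\chi(x)\leq\frac12-\frac x6-\frac{x^2}{12}$, whence
$$2pq\chi(p^2)\leq\frac{p(6-2p^2-p^4)}{6(1+p)}\leq\frac13.$$
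The last inequality says that $p^5+2p^3-4p+2\geq0$. It holds on $[1/2,1]$, since this convex polynomial has value $0.05407$ and slope $0.1405$ at $p=0.7$. With \eqref{eqn:Delta2} we conclude that $U>1.64$ at $s=2$.

For $s\geq2$, using $B<A$ and $sA=x\log(1/x)$,
\begin{align*}
s\,\partial_sU&=s\left(\frac{2A}{x(1-x)}-(2A+B)\chi(x)+B\chi(y)+zA\chi'(x)\right)\\
&\geq\frac{\log(1/x)}{1-x}\Big(2-3(1-x)\big(\ell(x)-1\big)\Big).
\end{align*}
Put $v=\sqrt{1-x}$. The logarithmic mean lies between the geometric and arithmetic means, so $\ell(x)\leq1/v$ and $\log(1/x)/(1-x)\geq2/(2-v^2)$. Since $11v^2-9v+2>0$, we get
$$s\,\partial_sU\geq\frac{2(2-3v+3v^2)}{2-v^2}\geq\frac43.$$
Thus $U>1.64+\frac43\log(s/2)\geq1.64+\frac43(s-2)/s$. As $m/s\geq0.275$, this yields
\begin{equation}\label{eqn:U}
mU>0.902+\Big(1.64+\frac43\cdot0.275\Big)(s-2)>2(s-2)+0.9.
\end{equation}

\textbf{Step 4: conclusion.} By \eqref{eqn:U}, $m^2U/2>0.275\cdot0.9>0.22$. Hence \eqref{eqn:AB}, \eqref{eqn:VU} and \eqref{eqn:U} give
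$$\frac{H'}B=\Big(\frac AB-1\Big)U-(V-U)\geq mU\Lambda+\frac{m^2U}2\Lambda^2-(V-U)>0,$$
and \eqref{eqn:rem} follows.

Finally, fix $s\geq2$ and let $q\to0$. Then $z\sim sq$ and $h(x)-h(y)\sim sq\log(1/q)$, so $J\sim\Lambda$, while $0<\Delta<\int_0^1\chi=1$. By \eqref{eqn:W}, $D/(xyz\Lambda)\to s-2$. So the coefficient $s-2$ cannot be increased. \qed

\section{Proof of Theorem \ref{thm:two}}

\textbf{Case I: $x+y\geq1$.} The sign of $D$ is that of
$$\log\frac{h(y)/y}{h(x)/x}-\log\frac{1+x-y}{1+y-x}.$$
This expression vanishes on the line $x+y=1$. Its derivative in the direction $(1,1)$ is $\ell(x)/h(x)-\ell(y)/h(y)$. For $x+y\geq1$ this is positive, because $\ell(x)>\ell(y)$ and $h(x)\leq h(y)$. Hence $D>0$ for $x+y>1$.

\textbf{Case II: $x+y<1$.} We use the coordinates
\begin{equation}\label{eqn:coord}
u=\frac{\sqrt{xy}}{(\sqrt x+\sqrt y)^2}\in(0,1/4),\qquad\rho=\frac z{\sqrt{xy}}\in(0,\infty),
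\end{equation}
and write
$$\delta=\frac{\sqrt x-\sqrt y}{\sqrt x+\sqrt y},\qquad b=\frac1u-2=\frac{x+y}{\sqrt{xy}},\qquad Q(T)=u(T^2+bT+1).$$
Every pair $(u,\rho)$ occurs, since $u$ determines $x/y$ and $\sqrt{xy}=1/(\rho+b)$.

Let $d\mu(a)=(x-y)\,da/\big((x+a)(y+a)\big)$ on $(0,\infty)$. Then
$$\log\frac{x+a}{y+a}=\mu\big((a,\infty)\big),\qquad\ell(x)-\ell(y)=\int_z^\infty\frac{d\mu(a)}{a+x+y}.$$
The second formula follows from $\ell(x)=\int_1^\infty\frac{dc}{c(c-x)}$ with $c=a+x+y$. The substitution $a=\sqrt{xy}\,T$ turns $d\mu$ into $\delta\,dT/Q(T)$. Since $W=\log(x/y)+L-2J-\ell(x)+\ell(y)$, we find that $W=\delta\,\Phi(u,\rho)$, where
\begin{equation}\label{eqn:Phi}
\Phi(u,\rho)=\int_0^\rho\Big(1-\frac{2T}\rho\Big)\frac{dT}{Q(T)}-\int_\rho^\infty\frac{\rho+b}{T+b}\,\frac{dT}{Q(T)}.
\end{equation}
So $D$ has the sign of $\Phi$, which is smooth on $(0,1/4]\times(0,\infty)$. Moreover,
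\begin{equation}\label{eqn:mono}
\Phi_\rho=\frac2{\rho^2}\int_0^\rho\frac{T\,dT}{Q(T)}-\int_\rho^\infty\frac{dT}{(T+b)Q(T)}>0.
\end{equation}
Indeed, the first term exceeds $1/Q(\rho)$ since $Q$ is increasing, and the second is less than $1/Q(\rho)$ since $Q<(T+b)Q'$.

At $u=1/4$ we have $Q=(1+T)^2/4$, and
$$\Phi(1/4,\rho)=4(\rho+2)\log\frac{\rho+2}{\rho+1}-\frac8\rho\log(1+\rho).$$
This equals $-0.0007\ldots$ at $\rho=1.713$ and $0.0008\ldots$ at $\rho=1.715$. By \eqref{eqn:mono}, equation \eqref{eqn:rho*} has a unique positive root, and $1.713<\rho_*<1.715$.

\begin{lem}\label{lem:Phi}
Let $1.64\leq\rho\leq1.715$ and $0<u\leq1/4$. Then $\Phi(0+,\rho)=2\log\rho-1$,
$$\rho\,\Phi_\rho>1.3,\qquad\text{and}\qquad0<-u\,\Phi_u<\min\big\{0.038,\ 0.047\,(4u)^{1/4}\big\}.$$
\end{lem}

\begin{proof}
\textbf{Step 1: a second formula for $\Phi$.} Let $k=k(T)=(T-1)^2/T$, so that $Q=T(1+uk)$. We can rewrite \eqref{eqn:Phi} as
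$$\Phi=\int_0^\infty\big(1-2\min\{T/\rho,1\}\big)\frac{dT}{Q}+\int_\rho^\infty\left(\frac{T-\rho}{1+u(T-2)}-\frac{T-\rho}{1+uk}\right)dT.$$
The measure $dT/Q$ is invariant under $T\mapsto1/T$, so the first integral equals
$$\int_1^\infty\left(\frac{2(\rho-T)_+}{\rho T}-\frac2{\rho T^2}\right)\frac{dT}{1+uk}.$$
Cut the second integral at $T=N$. In its first fraction, put $T=2-c$ on $(\rho,2)$, and replace $T$ by $T+1/T$ on $(2,N)$. The upper limit moves by $O(1/N)$ and the fraction is bounded. Letting $N\to\infty$, we see that the second integral equals
$$\int_0^{2-\rho}\frac{2-\rho-c}{1-uc}\,dc+\int_1^\infty\left(\frac\rho{T^2}-\frac1{T^3}-(\rho-T)_+\right)\frac{dT}{1+uk}.$$
Therefore
\begin{equation}\label{eqn:Phi2}
\Phi=\int_0^{2-\rho}\frac{2-\rho-c}{1-uc}\,dc+\int_1^\infty\frac{\omega(T)\,dT}{1+uk},
\end{equation}
where
$$\omega(T)=\frac{\gamma T-1}{T^3}+(\rho-T)_+\Big(\frac2{\rho T}-1\Big),\qquad\gamma=\rho-\frac2\rho\in(0.42,0.55).$$
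By dominated convergence and direct integration, $\Phi(0+,\rho)=2\log\rho-1$.

The function $\omega$ is negative on $[1,1/\gamma)$ and positive on $(1/\gamma,\infty)$. For $T\geq2/\rho$ this is clear, since $1/\gamma>\rho$. For $1\leq T<2/\rho$ we have $T<1.22$, so the first term of $\omega$ is below $-0.18$ and the second is below $0.715\cdot0.22<0.16$.

\textbf{Step 2: the derivative in $\rho$.} From \eqref{eqn:Phi2},
$$\Phi_\rho=-\int_0^{2-\rho}\frac{dc}{1-uc}+\Big(1+\frac2{\rho^2}\Big)\int_1^\infty\frac{dT}{T^2(1+uk)}-\Big(1-\frac2{\rho^2}\Big)\int_1^\rho\frac{dT}{1+uk}.$$
The first integral is at most $2-\rho+\frac{(2-\rho)^2}{2(2+\rho)}$. The second is at least $4\log2-2$, its value at $u=1/4$. The third is at most $\rho-1$. Hence
$$\rho\,\Phi_\rho\geq2-\frac{\rho(2-\rho)^2}{2(2+\rho)}-\Big(\rho+\frac2\rho\Big)(3-4\log2)>2-\frac{0.36^2}4-2.89\cdot0.228>1.3.$$

\textbf{Step 3: the sign of $\Phi_u$.} We have
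\begin{equation}\label{eqn:Phiu}
-\Phi_u=-\int_0^{2-\rho}\frac{c(2-\rho-c)}{(1-uc)^2}\,dc+\int_1^\infty\frac{k\,\omega(T)}{(1+uk)^2}\,dT.
\end{equation}
Let $k_0=k(1/\gamma)$. The ratio $(1+uk_0)/(1+uk)$ increases with $u$ where $\omega<0$ and decreases where $\omega>0$. The ratio $(1+uk_0)/(1-uc)$ increases with $u$. So $-(1+uk_0)^2\Phi_u$ decreases with $u$, and it suffices to prove $-\Phi_u>0$ at $u=1/4$.

At $u=1/4$, with $\theta=1/T$, the first term of $\omega$ contributes
$$16\int_0^1(\gamma-\theta)\frac{\theta(1-\theta)^2}{(1+\theta)^4}\,d\theta=16\gamma\Big(\log2-\frac23\Big)-16\Big(\frac{25}6-6\log2\Big)>0.053$$
to \eqref{eqn:Phiu}. Since $2/\rho^2-1>-1/3$, the second term of $\omega$ contributes at least
$$-\frac13\int_1^\rho(\rho-T)(T-1)^2\,dT=-\frac{(\rho-1)^4}{36}>-0.008.$$
The integral in $c$ is at most $0.36^3/(6\cdot0.91^2)<0.01$. Thus $-\Phi_u>0$.

\textbf{Step 4: the size of $\Phi_u$.} Discard the negative parts of \eqref{eqn:Phiu} and put $\theta=1/T$. Since $\gamma<0.55$,
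$$-u\,\Phi_u\leq\int_0^{0.55}(0.55-\theta)\frac{X}{(1+X)^2}\,d\theta,\qquad X=\frac{u(1-\theta)^2}\theta.$$
From $X/(1+X)^2\leq1/4$ we get $-u\Phi_u\leq0.55^2/8<0.038$. Also $X^{3/4}/(1+X)^2$ is largest at $X=3/5$, where it is less than $0.267$. Using $(1-\theta)^{1/2}\leq1-\theta/2$, we get
\begin{align*}
-u\,\Phi_u&\leq0.267\,u^{1/4}\int_0^{0.55}(0.55-\theta)(1-\theta/2)\,\theta^{-1/4}\,d\theta\\
&=0.267\cdot\frac{16}{21}\cdot0.55^{7/4}\cdot0.925\,u^{1/4}<0.047\,(4u)^{1/4}.\qedhere
\end{align*}
\end{proof}

We now finish Case II. Both $\sqrt e$ and $\rho_*$ lie in the range of Lemma \ref{lem:Phi}. Hence, for $0<u<1/4$,
$$\Phi(u,\sqrt e)<\Phi(0+,\sqrt e)=0=\Phi(1/4,\rho_*)<\Phi(u,\rho_*).$$
By \eqref{eqn:mono}, $\Phi(u,\cdot)$ has a unique zero $R(u)$, which lies in $(\sqrt e,\rho_*)$, and $\Phi$ has the sign of $\rho-R(u)$. By the implicit function theorem, $R$ is smooth, $R(u)\to\rho_*$ as $u\to1/4$, and
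\begin{equation}\label{eqn:R}
0<\frac{uR'(u)}{R(u)}=\frac{-u\,\Phi_u}{\rho\,\Phi_\rho}\bigg|_{\rho=R(u)}<\min\big\{0.03,\ 0.037\,(4u)^{1/4}\big\}.
\end{equation}
Finally $R(0+)=\sqrt e$, because $\Phi(0+,\rho)>0$ for $\sqrt e<\rho\leq\rho_*$. Since every pair $(u,\rho)$ occurs, the constants $\sqrt e$ and $\rho_*$ are best possible. \qed

\begin{rem}\label{rem:gap}
In \cite[Section 3]{HX23}, the function $(h(x)-xh'(x))/x^2$ is evaluated as $(2x-1)x^{-2}\log(1-x)$, whereas it equals $-x^{-2}\log(1-x)$. It is then deduced that $D(x,y)/(xy(x-y))$ decreases in the direction $(1,1)$ everywhere. This is false: by Theorem \ref{thm:two}, the quotient passes from negative to positive values across the line $x+y=1$. The quadratic case in \cite{HX23} is unaffected, and Theorem \ref{thm:HX} is true by Theorem \ref{thm:rem}.
\end{rem}

\begin{rem}
Theorem \ref{thm:two} also covers unequal factors. Let $n\geq2$ and $p_1,\dots,p_n\in(0,1)$, and suppose that $x=\prod p_i$ exceeds $y=\prod(1-p_i)$. The Cauchy--Schwarz inequality gives $\sqrt x+\sqrt y\leq1$, that is, $1-x-y\geq2\sqrt{xy}$. Hence $D(x,y)>0$.
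\end{rem}

\section{Proof of Theorem \ref{thm:exp}}

Let $x=p^s$ and $y=q^s$. We have $x+y>1$ for $s<1$ and $x+y=1$ for $s=1$, so Theorem \ref{thm:two} settles these cases. For $s>1$, put $\tau=s\Lambda/2$. The coordinates \eqref{eqn:coord} become
\begin{equation}\label{eqn:tau}
u=\frac1{4\cosh^2(\tau/2)},\qquad\rho=\frac{1-p^s-q^s}{(pq)^{s/2}}=\big(2\cosh(\tau/s)\big)^s-2\cosh\tau,
\end{equation}
and $\delta=\tanh(\tau/2)$, $t=\tanh(\tau/s)$.

For fixed $q$, the coordinate $u$ decreases with $s$, while $\rho$ increases strictly, with $\rho=0$ at $s=1$ and $\rho=2$ at $s=2$. So $\rho-R(u)$ increases strictly with $s$ and has a unique zero $\sigma(q)\in(1,2)$. This proves the sign formula. It remains to show that $\sigma$ is a decreasing bijection onto $(s_*,2)$.

Fix $s=2-\eps\in(1,2)$. As $q$ increases from $0$ to $1/2$, $u$ increases from $0$ to $1/4$, and we regard $\rho$ as a function $\rho_s(u)$. Note that $\rho_s(1/4)=2^s-2$, and that $\rho_s(0+)=0$ because $\rho\sim sq^{\eps/2}$ as $q\to0$.

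\begin{lem}\label{lem:slope}
For $1<s<2$ and $0<u<1/4$,
$$0.386\,\eps<\frac{u\rho_s'(u)}{\rho_s(u)}\leq\frac{2\eps}{s^2}.$$
\end{lem}

\begin{proof}
By \eqref{eqn:tau}, $d\rho/d\tau=(t-x+y)/\sqrt{xy}$ and $d\log u/d\tau=-\delta$. Hence
$$\frac{u\rho_s'}{\rho_s}=\kappa\,\frac t\delta,\qquad\kappa:=\frac{x-y-t}{tz}.$$
Since $\tanh$ is increasing and concave on $[0,\infty)$, we have $1\leq t/\delta\leq2/s$.

To estimate $\kappa$, we use the beta integral in the form
$$p-p^s=\frac{\sin(\pi\eps)}\pi\,pq\int_0^\infty\frac{a^{s-1}\,da}{(1+a)(p+a)},$$
and the same formula with $p$ and $q$ exchanged. Now $z=(q-q^s)+(p-p^s)$ and $x-y-t=(q-q^s)-(p-p^s)$. So $1/\kappa$ is the mean of $1+2a$ under the probability density proportional to
$$\frac{a^{s-1}}{(1+a)(a^2+a+pq)},\quad a>0.$$
The derivative of this mean with respect to $pq$ is the covariance of the increasing functions $1+2a$ and $-1/(a^2+a+pq)$, which is positive. Thus $\kappa$ lies between its limits at $q=1/2$ and $q=0$:
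$$\frac{s-1}{2^{s-1}-1}-1\leq\kappa\leq\frac\eps s.$$
The function $v/(2^v-1)$ is convex, and its tangent at $v=1$ shows that the left side is at least $(2\log2-1)\eps>0.386\,\eps$.
\end{proof}

Let $E(u)=\log(\rho_s(u)/R(u))$, which has the sign of $D(p^s,q^s)$. Then $E(0+)=-\infty$, and the limit of $E$ at $u=1/4$ is $\log((2^s-2)/\rho_*)$, which has the sign of $s-s_*$. We compare the slopes of $\rho_s$ and $R$.

\textbf{Case I: $\eps\geq0.08$.} Here $0.386\,\eps>0.03$, so $E'>0$ on $(0,1/4)$ by \eqref{eqn:R} and Lemma \ref{lem:slope}. Since $s_*<\log_23.715<1.9$, this case contains all $s\in(1,s_*]$.

\textbf{Case II: $0<\eps<0.08$.} We show that $E'(u)>0$ whenever $E(u)=0$. The function $\log\frac2{2^s-2}=-\log(2^{1-\eps}-1)$ is convex in $\eps$, vanishes at $0$, and is less than $0.1144$ at $\eps=0.08$. So it is at most $1.43\,\eps$. Also $2/s^2<0.55$.

Let $E(u)=0$, so that $\rho_s(u)=R(u)<1.715$, and put $\eta=\log\frac1{4u}$. Integrating the upper bound of Lemma \ref{lem:slope} from $u$ to $1/4$ gives
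$$0.153<\log\frac2{\rho_s(u)}\leq(1.43+0.55\,\eta)\,\eps\leq2.2\,e^{\eta/4-0.35}\,\eps<1.56\,(4u)^{-1/4}\,\eps.$$
Hence $0.386\,\eps>0.037\,(4u)^{1/4}$, and $E'(u)>0$ by \eqref{eqn:R} and Lemma \ref{lem:slope}.

It follows that $E<0$ on $(0,1/4)$ when $1<s\leq s_*$. When $s_*<s<2$, the function $E$ has a zero and has positive derivative at every zero. So it has exactly one zero, which corresponds to some $q=q_s$, and it is negative for $q<q_s$ and positive for $q>q_s$.

Thus $\sigma$ takes each value in $(s_*,2)$ exactly once and takes no other value. Moreover, $q<q_s$ implies $\sigma(q)>s=\sigma(q_s)$. So $\sigma$ is a decreasing bijection between intervals, and is therefore continuous. \qed

\begin{rem}
The critical exponent approaches $2$ only logarithmically. Along $s=\sigma(q)$, as $q\to0$, we have $z/(pq)\to2$ and $\rho=R(u)\to\sqrt e$. Hence $(pq)^{1-s/2}\to\sqrt e/2$, that is,
$$\sigma(q)=2-\frac{2\log2-1+o(1)}{\log(1/q)}.$$
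\end{rem}

\end{document}
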